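# Collective vs fixed local measurements in mixed state estimation: sharp asymptotics in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a Bures-distributed mixed state from $N$ copies when all measurements are fixed in advance. For qubits on the equatorial plane, the known error of fixed local measurements goes as $N^{-3/4}$. We prove that the optimum over all such schemes is asymptotic to $\ln N/(12N)$. We then treat every dimension $d$, with measurements acting on $t$ copies at a time. The optimal error goes as $N^{-3/4}$ for $t\le d-2$, as $(N\ln N)^{-3/4}$ for $t=d-1$, and as $1/N$ for $t\ge d$. For every $t<d$ we also determine the leading coefficient. Among fixed local schemes, random bases are asymptotically optimal.

## I. Introduction

An unknown quantum state has to be inferred from finitely many copies, and the accuracy depends on which measurements are available. At one extreme, all $N$ copies are measured together. At the other, they are measured one by one with settings decided beforehand. The second situation is the usual one in tomography, so it is natural to ask exactly what it costs.

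Bagan, Baig, Muñoz-Tapia and Rodriguez [1] compared the two for qubits, using the fidelity $F$ averaged over the Bures distribution. They found an error $1-F$ of order $1/N$ for collective measurements. For equatorial states measured along two fixed axes they found $1-F\simeq0.17\,N^{-3/4}$, and they conjectured that no local scheme has a better rate. The collective problem was treated in full in [2]. The conjecture was disproved in [3] by a protocol with feedback, whose error is of order $1/N$ (see also [4]). That paper also states the $N^{-3/4}$ law for three fixed axes, and traces it to a thin shell of almost pure states.

Much of the later work concerns the worst case. This includes the copy complexity in infidelity [5] and, for measurements on $t$ copies at a time, in trace distance [6]. Closest to our subject, Ferrie and Blume-Kohout [7] gave a lower bound of order $(N\ln N)^{-1/2}$ for the worst-case relative entropy of qubit tomography with random bases. Their logarithm comes from a divergence of the Fisher information, also studied in [8]. Zhu and Hayashi [9] showed that a fixed measurement on two qubits has a $1/N$ error coefficient that stays bounded near pure states.

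To our knowledge, the best average fidelity of a fixed local scheme has not been determined, even in order of magnitude. We determine it here, with its coefficient, in every dimension. In the setting of [1] the exponent $3/4$ improves to $1$ without any feedback, and only a logarithm separates local from collective measurements. For $d\ge3$ the exponent $3/4$ cannot be improved by any fixed local scheme. We also show that the collective rate appears exactly when $d$ copies can be measured together. The precise statement opens Section IV.

## II. Bures Metric

The fidelity between the signal $\rho$ and a guess $\rho_g$ is

$$f=\Big(\operatorname{tr}\sqrt{\rho_g^{1/2}\rho\,\rho_g^{1/2}}\Big)^2, \tag{1}$$

which for qubits is the quantity averaged in [1]. Under the Bures distribution [10], $\rho=U\operatorname{diag}(\lambda)U^\dagger$ with $U$ Haar distributed. The eigenvalues $\lambda_1>\dots>\lambda_d$ are independent of $U$ and have the law

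$$c_d\prod_i\lambda_i^{-1/2}\prod_{i<j}\frac{(\lambda_i-\lambda_j)^2}{\lambda_i+\lambda_j}\,\mathrm d\lambda_2\cdots\mathrm d\lambda_d, \tag{2}$$

where $c_d$ is the normalization and $c_2=4/\pi$.

Put $s=\lambda_d$ and $\lambda_i=(1-s)\mu_i$ for $i<d$. Then $\mu$ lies in $\mathcal M=\{\mu_1>\dots>\mu_{d-1}>0,\ \sum\mu_i=1\}$. Define

$$D=\prod_{i<d}\mu_i,\qquad \mathrm d\nu=c_dD^{1/2}\prod_{i<j<d}\frac{(\mu_i-\mu_j)^2}{\mu_i+\mu_j}\,\mathrm d\mu_2\cdots\mathrm d\mu_{d-1}. \tag{3}$$

For $d=2$, $\nu$ is a point mass $4/\pi$. Since $(\lambda_i-s)^2/(\lambda_i+s)\le\lambda_i$, the prior takes the form

$$\mathrm d\rho=\chi(s,\mu)\,s^{-1/2}\,\mathrm ds\,\mathrm d\nu\,\mathrm dU,\qquad 0\le\chi\le1, \tag{4}$$

with $\chi\to1$ as $s\to0$, locally uniformly in $\mu$. The function $D^{-1/2}$ is integrable on the simplex, so

$$\int D^{-1}\mathrm d\nu<\infty,\qquad\int D^{-1}\mathrm d\rho<\infty. \tag{5}$$

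We will also use $\lambda_{d-1}\ge\lambda_1\cdots\lambda_{d-1}\ge2^{-d}D$.

For equatorial qubits, with Bloch vector of length $1-2s$ and angle $\phi$, the prior of [1] is

$$\mathrm d\rho=\frac{1-2s}{\sqrt{s(1-s)}}\,\mathrm ds\,\frac{\mathrm d\phi}{2\pi},\qquad0<s<\tfrac12. \tag{6}$$

It has the form (4), with $\nu$ a unit mass.

## III. Fidelity and Optimal Guess

A *fixed scheme* divides $N=nt$ copies into $n$ blocks of $t$ and applies a POVM to each block. The POVMs may differ from one another and may depend on $N$, but not on any outcome. Local schemes have $t=1$. We write $E_t(N)$ for the infimum of $1-F$ over all fixed schemes and all guesses. Choosing the scheme at random cannot lower this infimum.

Refining a POVM loses nothing. We may therefore describe it by a measure $\omega$ on the unit vectors of $(\mathbb C^d)^{\otimes t}$, with $\int|w\rangle\langle w|\,\mathrm d\omega=\mathbb I$. We call it covariant if it is invariant under all $U^{\otimes t}$.

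The symbol $\mathbb E$ denotes an average over outcomes, and $\langle\cdot\rangle$ includes the average over the prior. Constants $c,C>0$ may depend on $d$, $t$ and fixed auxiliary parameters, but never on $N$. They depend on the state only where we say so.

We first reduce the problem to the estimation of $\sqrt s$. A related decomposition for qubits appears in [11].

Let $s_g$ be the smallest eigenvalue of $\rho_g$, and write $\sqrt s=\sin a$, $\sqrt{s_g}=\sin b$. Von Neumann's trace inequality and the Schwarz inequality give $\sqrt f\le\cos(a-b)$. Hence every guess satisfies

$$1-f\ge\sin^2(a-b)\ge(\sqrt{s_g}-\sqrt s)^2. \tag{7}$$

For the converse, measure a small fraction $\eta$ of the copies one by one in uniformly random bases. Linear inversion, followed by Hilbert–Schmidt projection onto the states, gives a *pilot* $\tilde\rho$. In the equatorial problem we take the bases, the pilot and its eigenvectors to be equatorial. The pilot will only be used to process data, never to choose a measurement.

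Let $\tilde\lambda_i$ be its ordered eigenvalues and $\tilde v$ its last eigenvector. Put

$$\delta=\|\tilde\rho-\rho\|_2,\qquad\zeta=\delta/\sqrt{\lambda_{d-1}},\qquad s'=\langle\tilde v|\rho|\tilde v\rangle.$$

Then $\mathbb E\delta^2\le C/N$, and (5) gives $\langle\zeta^2\rangle=O(1/N)$.

Let $\rho'$ have the eigenvectors of $\tilde\rho$ and the eigenvalues of $\rho$. By the Hoffman–Wielandt inequality, $|\tilde\lambda-\lambda|\le\delta$, so $\|\rho'-\rho\|_2\le2\delta$. For all $i,j$ we have $(\sqrt{\lambda_i}-\sqrt{\lambda_j})^2\le(\lambda_i-\lambda_j)^2/\lambda_{d-1}$. Expanding in the two eigenbases gives $\|\sqrt{\rho'}-\sqrt\rho\|_2\le2\zeta$. In particular,

$$\sqrt s\le\sqrt{s'}=\|\sqrt\rho\,\tilde v\|\le\sqrt s+2\zeta. \tag{8}$$

Now let $\hat z\ge0$ be any estimate of $\sqrt s$. Replace the last eigenvalue of $\sqrt{\tilde\rho}$ by $\hat z$, call the result $Q$, and guess $\rho_g=Q^2/\operatorname{tr}Q^2$. Then

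$$1-f\le1-\frac{(\operatorname{tr}\sqrt\rho\,Q)^2}{\operatorname{tr}Q^2}\le\|\sqrt\rho-Q\|_2^2\le\big(|\hat z-\sqrt s|+3\zeta\big)^2. \tag{9}$$

By Minkowski's inequality, terms in $\zeta$ do not affect the leading coefficient of any error much larger than $1/N$.

We need two facts about scalar estimation. The first is the weighted van Trees inequality [12]. Suppose $z$ has prior density $\varpi$, and the data have a positive density, smooth in $z$, with Fisher information $\mathcal I(z)$. For any Lipschitz $\varphi$ with compact support in the parameter interval,

$$\langle(\hat z-z)^2\rangle\ge\frac{(\int\varphi\,\mathrm dz)^2}{\int(\varphi^2\mathcal I+\varphi'^2)\,\varpi^{-1}\mathrm dz}. \tag{10}$$

The second concerns a Gaussian problem. One observes $y+Z$, with $Z$ standard normal, and estimates $\sqrt y$ under the weight $y^{-1/2}\mathrm dy$ on $y>0$. The optimal guess is the posterior mean $\psi$, and its error is $\kappa$:

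$$\psi(x)=\frac{\int_0^\infty e^{-(x-y)^2/2}\,\mathrm dy}{\int_0^\infty y^{-1/2}e^{-(x-y)^2/2}\,\mathrm dy},\qquad\kappa=\int_0^\infty\mathbb E\big[\psi(y+Z)-\sqrt y\big]^2\frac{\mathrm dy}{\sqrt y}. \tag{11}$$

Clearly $\kappa>0$. It is finite because the guess $\sqrt{\max(x,0)}$ has error at most $\min(1,1/y)$. A rough quadrature, not used below, gives $\kappa\approx0.87$. If the noise has variance $1/J$, the optimal guess is $J^{-1/4}\psi(J^{1/2}x)$ and its error is $\kappa J^{-3/4}$.

## IV. Results

Let $p_\lambda(w)=\langle w|\operatorname{diag}(\lambda)^{\otimes t}|w\rangle$. We write $p$ and $p_i$ for this polynomial and its derivative in $\lambda_i$, both evaluated at the boundary point $\lambda=(\mu,0)$.

For $t\le d-2$ and covariant $\omega$, define the $d\times d$ matrix $G$ and the number $J_\omega$ by

$$G_{ij}(\mu)=\int\frac{p_ip_j}{p}\,\mathrm d\omega,\qquad J_\omega(\mu)=\frac1{(G^{-1})_{dd}}. \tag{12}$$

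We will see that $G$ is finite. Let $\Omega$ be the set of covariant POVMs for which $G$ is invertible throughout $\mathcal M$. For $t=d-1$, define instead

$$J_*(\mu)=D\Big[\Big(\sum_{i<d}\mu_i^{-1}\Big)^2+\sum_{i<d}\mu_i^{-2}\Big]. \tag{13}$$

**Theorem.** *Fix $d\ge2$ and $t\ge1$, and let $N\to\infty$ through multiples of $t$. Below, $\sim$ means that the ratio tends to one.*

*(a) For equatorial qubits with the prior (6),*

$$E_1(N)\sim\frac{\ln N}{12N}. \tag{14}$$

*(b) For the prior (2) and $t\le d-2$,*

$$E_t(N)\sim\kappa\Big(\frac tN\Big)^{3/4}\inf_{\omega\in\Omega}\int J_\omega^{-3/4}\,\mathrm d\nu. \tag{15}$$

*(c) For the prior (2) and $t=d-1$,*

$$E_t(N)\sim\kappa\Big(\frac{2t}{N\ln N}\Big)^{3/4}\int J_*^{-3/4}\,\mathrm d\nu. \tag{16}$$

*(d) For the prior (2) and $t\ge d$, we have $c/N\le E_t(N)\le C/N$. The lower bound holds for every collective measurement on the $N$ copies.*

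*The coefficients in (15) and (16) are positive and finite. For $t=1$, the optimum is attained asymptotically by measuring each copy in an independent, uniformly random basis, taken equatorial in case (a).*

For a general qubit, (16) reads

$$E_1(N)\sim\frac{4\kappa}\pi\,(N\ln N)^{-3/4}.$$

For $t=1$ and $d\ge3$ there is only one covariant $\omega$. The infimum in (15) then disappears, and

$$G_{ij}=d\int\frac{|u_i|^2|u_j|^2}{\sum_{k<d}\mu_k|u_k|^2}\,\mathrm du,$$

where $\mathrm du$ is the uniform probability on the unit vectors of $\mathbb C^d$.

### A. Collective measurements on at least $d$ copies

We begin with (d). For the lower bound, disclose $\mu$ and $U$. Each copy is then a mixture, with weights $1-s$ and $s$, of two known states. Any measurement can thus be simulated from $N$ Bernoulli trials, whose Fisher information about $z=\sqrt s$ is $4N/(1-s)\le8N$. Applying (10) with a fixed $\varphi$, for $\mu$ in a compact set, gives the bound $c/N$ through (7).

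For the upper bound we use an estimate that will be needed again. Let $m$ be a nonzero polynomial in $\lambda_1,\dots,\lambda_{d-1}$ with nonnegative coefficients, and let $\tilde m$ be its value at the pilot. Given a statistic $\hat q\ge0$, put

$$\hat z_0=\min(\hat q/\tilde m,\ \tilde\lambda_{d-1})^{1/2},$$

with $\hat z_0=0$ if $\tilde\lambda_{d-1}=0$. We claim that

$$|\hat z_0-\sqrt s|\le C\big|\sqrt{\hat q/m}-\sqrt s\big|+C\zeta. \tag{17}$$

If $\delta>\lambda_{d-1}/2$, both $\hat z_0^2$ and $s$ are at most $3\delta\le6\zeta^2$, and the claim holds. Otherwise $|\sqrt{m/\tilde m}-1|\le C\delta/\lambda_{d-1}$. Since $s\le\lambda_{d-1}$, this proves (17) with $\sqrt{\hat q/\tilde m}$ in place of $\hat z_0$. Taking the minimum adds at most $\zeta$, because $\tilde\lambda_{d-1}^{1/2}\ge\sqrt s-\zeta$.

In each block not used for the pilot, project $d$ copies onto their antisymmetric subspace. The projection succeeds with probability $\det\rho=sm$, where $m=\lambda_1\cdots\lambda_{d-1}$. Its relative frequency $\hat q$ obeys

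$$\mathbb E\big(\sqrt{\hat q/m}-\sqrt s\big)^2\le\frac{\operatorname{Var}\hat q}{sm^2}\le\frac C{ND}.$$

Equations (5), (9) and (17) now give $E_t(N)\le C/N$.

### B. Local measurements on the equatorial plane

**Lower bound.** The component of a POVM element normal to the plane does not affect any probability. After dropping it and refining, every element is proportional to an equatorial projector.

Disclose $\phi$ and count it as part of the data. Disclosing the eigenbasis is a device also used in [7]. Since $\phi$ is uniform, every such POVM then has the same Fisher information about $s$:

$$I(s)=\int_0^\pi\frac{4\cos^2\alpha}{P_s(\alpha)}\frac{\mathrm d\alpha}\pi=\frac4{b(1+b)}, \tag{18}$$

where $P_s(\alpha)=1+(1-2s)\cos\alpha$ and $b=2\sqrt{s(1-s)}$. For $z=\sqrt s$, it follows that $\mathcal I(z)=8Nz[1+O(z)]$, while $\varpi(z)=2+O(z^2)$.

In (10) take $\varphi=1/z$ on $[N^{-1/3},1/4]$, falling linearly to zero at $N^{-1/3}/2$ and at $1/2$. The numerator is $[\frac13\ln N+O(1)]^2$ and the denominator is $\frac43N\ln N+O(N)$. By (7),

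$$E_1(N)\ge\frac{\ln N}{12N}-O(1/N).$$

**Upper bound.** Measure every copy along a uniformly random equatorial axis. Divide the data into the pilot, a second batch of size $\eta N$, and a main batch of size $N'=(1-2\eta)N$. We condition on the pilot.

Let $\alpha\in[0,\pi]$ be the angle between an outcome and the direction opposite to the Bloch vector of $\tilde v$. Its law is $P_{s'}(\alpha)\,\mathrm d\alpha/\pi$. For $0<\theta\le1/2$ set

$$g_\theta(\alpha)=\theta-\frac{2\cos\alpha}{I(\theta)P_\theta(\alpha)}.$$

Because $P_s$ is affine in $s$, the mean of $g_\theta$ is exactly $s'$ for every $\theta$. Using $P_\theta\ge2\theta$ and $P_{s'}/P_\theta\le\max\{s'/\theta,1/(1-\theta)\}$, we find

$$|g_\theta|\le C\theta^{-1/2},\qquad\operatorname{Var}g_\theta\le\tfrac12\sqrt\theta\,(1+C\sqrt\theta)\max(1,s'/\theta). \tag{19}$$

The second batch serves to choose $\theta$ close to $s'$. Fix $\gamma>1$ and consider the grid of points $\gamma^{-j}/2\ge N^{-2/3}$, $j\ge0$. Call the smallest one $\theta_0$. Let $\hat\theta$ be the largest grid point at which the batch mean $\bar g_\theta$ is at least $\theta$, or $\theta_0$ if there is none.

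For a grid point with $s'\le C\theta$, Eq. (19) bounds the fourth central moment of $\bar g_\theta$ by

$$C(\theta N^{-2}+\theta^{-1/2}N^{-3})\le C\theta N^{-2}.$$

If $s'\ge\gamma\theta_0$, let $\theta_*$ be the largest grid point not exceeding $s'/\gamma$. Markov's inequality, applied at $\theta$ and at $\theta_*$, gives

$$\Pr(\hat\theta=\theta)\le\frac C{N^2\theta^3}\quad(\theta\ge\gamma s'),\qquad\Pr(\hat\theta<\theta_*)\le\frac C{N^2s'^3}. \tag{20}$$

The first bound is trivial at $\theta=\theta_0$.

Let $\hat s$ be the mean of $g_{\hat\theta}$ over the main batch, and put $\hat z=\max(\hat s,\hat\theta/\gamma)^{1/2}$. We always have $(\hat z-\sqrt{s'})^2\le|\hat s-s'|+\hat\theta$. By (19), the mean of this bound given $\hat\theta$ is at most $C\max(\hat\theta,s')$. The events in (20) therefore contribute at most $CN^{-2}\sigma^{-2}$, where $\sigma=\max(s',\theta_0)$. If $s'<\gamma\theta_0$, the same bound covers all outcomes.

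It remains to consider $\theta_*\le\hat\theta<\gamma s'$. In this case

$$(\hat z-\sqrt{s'})^2\le\frac{\gamma(\hat s-s')^2}{4\hat\theta}.$$

Here $\hat\theta\ge s'/\gamma^2$ if $s'\le1/2$, and $\hat\theta\ge c$ otherwise. Using (19) once more and adding the cases,

$$\mathbb E\big[(\hat z-\sqrt{s'})^2\,\big|\,\tilde\rho\big]\le\frac{\gamma^4}{8N'\sqrt\sigma}+\frac CN+\frac C{N^2\sigma^2}.$$

Since $s'\ge s$, we may replace $\sigma$ by $\max(s,\theta_0)$. Integration against $s^{-1/2}\mathrm ds$ gives $\gamma^4\ln N/(12N')+O(1/N)$. We apply (8) and (9), let $N\to\infty$, and then let $\gamma\to1$ and $\eta\to0$. This proves (a).

### C. Measurements on fewer than $d$ copies

We prove (b) and (c) together.

**Information at the boundary.** Let $a_k(w)$ be the squared norm of the component of $w$ in which exactly $k$ copies are in the last basis state. Expanding $p_\lambda$ in the product basis shows that, locally uniformly in $\mu$,

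$$ca_0\le p\le a_0,\qquad0\le p_i\le Cp\quad(i<d),\qquad0\le p_d\le a_1. \tag{21}$$

The information about $s$ is thus controlled by $a_1^2/a_0$. The next lemma, proved in Appendix A, bounds this ratio for arbitrary entangled measurement vectors. We write $\mathcal A$ for the antisymmetric subspace of $t$ copies.

**Lemma 1.** *Let $w$ be a unit vector. Suppose that $t\le d-2$, or that $t=d-1$ and $w\perp\mathcal A$. Evaluate $a_0,a_1$ at $U^{\otimes t}w$, with $U$ Haar distributed. Then $a_0>0$ almost surely, and for all $T>0$,*

$$\Pr(a_1^2\ge Ta_0)\le CT^{-2},$$

*where $C$ depends only on $d$.*

*The case $t\le d-2$.* By the lemma, $a_1^2/a_0$ is uniformly integrable over all covariant POVMs. Hence $G$ is finite. It is smooth in $\mu$, since the derivatives of its integrand are locally bounded by $C(1+a_1^2/a_0)$. Moreover $J_\omega\le G_{dd}\le C(\mu)$, so the infimum in (15) is positive.

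The infimum is also finite. Let $\omega_0$ be the POVM that is uniform on the whole unit sphere. Its matrix $G$ dominates the Gram matrix $\int p_ip_j\,\mathrm d\omega_0$. The latter is continuous and positive definite on the closure of $\mathcal M$. Indeed, if the derivative of $\operatorname{diag}(\lambda)^{\otimes t}$ in some direction vanishes, its trace and its one-copy partial trace show that the direction is zero. Thus $\omega_0\in\Omega$ and $J_{\omega_0}\ge c$.

Given $\omega\in\Omega$, set

$$J=J_\omega,\qquad h_i=J\,(G^{-1})_{id},\qquad\ell=1,\qquad\theta=n^{-1/8}.$$

Then $h_d=1$ and $(Gh)_i=J\delta_{id}$. Euler's identity $\sum_{j<d}\mu_jp_j=tp$ gives $\sum_{j<d}\mu_jG_{ji}=t^2$ for every $i$. It follows that $\sum_ih_i=0$.

*The case $t=d-1$.* The unit vectors of $\mathcal A$ are, up to phase, the Slater determinants $w_u$ of the hyperplanes $u^\perp$. They satisfy

$$\langle w_u|\rho^{\otimes t}|w_u\rangle=\langle u|\operatorname{adj}\rho|u\rangle,$$

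where the adjugate has eigenvalues $\prod_{j\ne i}\lambda_j$. We take $\omega$ to be $d\cdot\mathrm du$ on $\mathcal A$, completed by a covariant POVM on $\mathcal A^\perp$ whose outcomes will be ignored. Set

$$J=J_*,\qquad h=(-\mu,1),\qquad\ell=\tfrac12\ln n,\qquad\theta=n^{-1/2}.$$

Since $J_*\ge D$, the integral in (16) is finite by (5).

In both cases define

$$\epsilon=(n\ell)^{-1/2},\qquad\dot p=\sum_ih_ip_i,\qquad g=\frac{\dot p}{p+\theta},$$

except that $g=0$ outside $\mathcal A$ when $t=d-1$. Locally uniformly in $\mu$,

$$\int g^2p\,\mathrm d\omega=J\ell+o(\ell),\qquad\int gp_i\,\mathrm d\omega=J\ell\,\delta_{id}+o(\sqrt\ell), \tag{22}$$

$$\int g^2\,\mathrm d\omega=o(\ell\sqrt n),\qquad\epsilon\sup|g|\to0. \tag{23}$$

For $t\le d-2$, Eq. (22) follows by dominated convergence, and (23) from $|g|\le C/\theta$.

For $t=d-1$, put $x=|u_d|^2$, which has density $(d-1)(1-x)^{d-2}$ under $\mathrm du$. Then

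$$p=Dx,\qquad p_d=D(1-x)\sum_{i<d}\xi_i/\mu_i,\qquad\dot p=p_d-tp.$$

Here $\xi$ is uniform on the simplex and independent of $x$, with second moments $(1+\delta_{ij})/[d(d-1)]$. Consequently

$$\int_{\mathcal A}\frac{p_d^2}{p+\theta}\,\mathrm d\omega=J_*\int_0^1\frac{(1-x)^d}{x+\theta/D}\,\mathrm dx=J_*\ln\frac1\theta+O(1).$$

Both $\int g^2p\,\mathrm d\omega$ and $\int gp_d\,\mathrm d\omega$ differ from this by $O(1)$. For $i<d$, Eq. (21) gives $\int gp_i\,\mathrm d\omega=O(1)$. Finally, $\int g^2\,\mathrm d\omega$ and $\sup|g|$ are $O(1/\theta)$. This proves (22) and (23).

**Lower bound.** We compare an arbitrary fixed scheme with the Gaussian problem (11). Let $\kappa_Y$ be the optimal error in that problem when $y$ is restricted to $[0,Y]$. The following form of Le Cam's argument [13] is proved in Appendix B.

**Lemma 2.** *We have $\kappa_Y\uparrow\kappa$ as $Y\to\infty$. For each $n$, consider independent observations with densities $p_k^y$, $0\le y\le Y$, and functions $X_k$ of the respective observations. Suppose that $\max_k\sup|X_k|\to0$ and*

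$$\Delta_n=\int_0^Y\sum_k\Big\|\sqrt{p_k^y}-\sqrt{p_k^0}\,\big(1+\tfrac y2X_k\big)\Big\|_{L^2}^2\,\mathrm dy\to0.$$

*Put $V_n=\sum_k\mathbb E_0X_k^2$. For any estimates $\hat z$, put $R_n=\int_0^Y\mathbb E_y(\hat z-\sqrt y)^2y^{-1/2}\,\mathrm dy$. Then, for every $\beta>0$,*

$$\liminf_n\big[R_n-\kappa_{Y\sqrt\beta}\,(V_n+\beta)^{-3/4}\big]\ge0.$$

Take any sequence of schemes $(\omega_1,\dots,\omega_n)$ with $n\to\infty$. Let $\omega^{(n)}$ be the average of the $\omega_k$ over $k$ and over all rotations $U^{\otimes t}$. Before forming this average we make one modification, which cannot increase the optimal error.

- If $t=d-1$, we split each POVM element into its compressions to $\mathcal A$ and $\mathcal A^\perp$. Both subspaces are invariant under $\rho^{\otimes t}$, so the original statistics can be recovered. On $\mathcal A$ we then have $\omega^{(n)}=\omega$.
- If $t\le d-2$, we append $\eta n$ blocks measured with $\omega_0$, and call the new total $n$. This changes the final bound by a factor that tends to one as $\eta\to0$. Along a subsequence, $\omega^{(n)}$ converges weakly to a covariant POVM $\omega\ge c\,\omega_0$. Hence $\omega\in\Omega$, and we use it to define $J$, $h$ and $g$.

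Fix $Y$ and a compact convex set $\mathcal K\subset\mathcal M$. We keep only the states with spectrum

$$\lambda=(\mu,0)+\epsilon y\,h(\mu),\qquad\mu\in\mathcal K,\quad0\le y\le Y.$$

Since $h$ is smooth, for large $n$ this parametrization is one-to-one, and $s=\epsilon y$. In these coordinates the prior is $[1+o(1)]\,\epsilon^{1/2}y^{-1/2}\,\mathrm dy\,\mathrm d\nu\,\mathrm dU$.

Fix $\mu$, write $p^y=p_\lambda$, and set

$$r_y=\frac{\sqrt{p^y}-\sqrt p}\epsilon-\frac y2\,g\sqrt p.$$

We claim that

$$\sup_{y\le Y}\int r_y^2\,\mathrm d\omega^{(n)}=o(\ell),\qquad\int g^2p\,\mathrm d\omega^{(n)}=J\ell+o(\ell). \tag{24}$$

In proving this, constants may depend on $\mu$. We have $p^y=p+\epsilon y\dot p+O(\epsilon^2)$, uniformly in $w$. Also, $|\sqrt{p^y}-\sqrt p|$ is bounded both by $|p^y-p|/\sqrt p$ and by $|p^y-p|^{1/2}$. Using the first bound when $|\dot p|\ge\epsilon$ and the second otherwise gives

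$$r_y^2+g^2p\le C(1+a_1^2/a_0). \tag{25}$$

Wherever $g=\dot p/(p+\theta)$, we also have

$$r_y^2\le\frac C{p+\epsilon},\qquad r_y^2\le\frac{C\theta^2}{p^3}. \tag{26}$$

The first inequality follows from the same two bounds and $\epsilon\le\theta$. The second follows from the identity

$$\sqrt{p^y}-\sqrt p=\frac{p^y-p-(\sqrt{p^y}-\sqrt p)^2}{2\sqrt p}.$$

Suppose $t\le d-2$. On each set $\{a_0\ge\tau\}$ with $\tau>0$, we have $r_y\to0$ and $g^2p\to\dot p^2/p$ uniformly. The complement contributes arbitrarily little as $\tau\to0$, by (25), uniform integrability, and

$$\limsup_n\omega^{(n)}\{a_0\le\tau\}\le\omega\{a_0\le\tau\}\to0.$$

Weak convergence and $h\cdot Gh=J$ now give (24).

Suppose $t=d-1$. The second statement in (24) is contained in (22). In the first, $\mathcal A^\perp$ contributes $O(1)$ by (25) and Lemma 1. On $\mathcal A$, the variable $p$ has a bounded density, so by (26) the contribution is at most

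$$C\int_0^\theta\frac{\mathrm dp}{p+\epsilon}+C\int_\theta^1\frac{\theta^2\,\mathrm dp}{p^3}=O(\ln\ln n)=o(\ell).$$

This completes the proof of (24).

For each $U$, express the outcomes $w_k$ in the eigenbasis of $\rho$. We apply Lemma 2 with $X_k=\epsilon g(w_k)$ and $\hat z=\sqrt{s_g/\epsilon}$. Since $n\epsilon^2=1/\ell$, Eq. (24) says that

$$\int\Delta_n\,\mathrm dU\to0,\qquad\int V_n\,\mathrm dU\to J.$$

Every subsequence has a further subsequence along which $\Delta_n\to0$ for almost all $U$. Lemma 2, Fatou's lemma and Jensen's inequality therefore give

$$\liminf_n\int R_n\,\mathrm dU\ge\kappa_{Y\sqrt\beta}\,(J+\beta)^{-3/4}.$$

We integrate over $\mathcal K$, using (7) and Fatou's lemma again. Letting $Y\to\infty$, then $\beta\to0$, then $\mathcal K\uparrow\mathcal M$, we obtain

$$\liminf_n\epsilon^{-3/2}(1-F)\ge\kappa\int J^{-3/4}\,\mathrm d\nu. \tag{27}$$

The sequence of schemes was arbitrary, so this proves the lower bounds in (b) and (c).

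**Upper bound.** Use $\eta n$ blocks for the pilot and measure all the others with $\omega$. Divide these into a second batch of $\eta n$ blocks and a main batch of $(1-2\eta)n$ blocks. We construct one estimate that is efficient when $s$ is of order $\epsilon$, a rough one that is controlled everywhere, and then combine them.

*The efficient estimate.* Work in the eigenbasis of the pilot. By covariance, this does not change $\omega$. Evaluate $p$, $g$ and $J$ at $\tilde\mu_i=\tilde\lambda_i/(1-\tilde\lambda_d)$, replacing $\tilde\mu$ by a fixed point of $\mathcal M$ if it falls outside. With $\bar g$ the mean of $g$ over the main batch, put

$$\hat s=\frac1{J\ell}\Big(\bar g-\int gp\,\mathrm d\omega\Big).$$

Fix $\mu$, $U$ and $y$, and let $s=\epsilon y$ in the coordinates (4). Then $\tilde\mu\to\mu$ in probability. The matrix $H=\rho-\operatorname{diag}(\tilde\mu,0)$ is $O_P(n^{-1/2})$. By (8), $H_{dd}=s'=s+o_P(\epsilon)$.

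Expand $\rho^{\otimes t}$ in $H$. The off-diagonal entries do not contribute to the mean of $g$ at first order, because $g$, $\omega$ and $\operatorname{diag}(\tilde\mu,0)$ are invariant under diagonal unitaries. Hence (22) and (23) give

$$\mathbb E[\hat s\,|\,\tilde\rho]=\frac1{J\ell}\Big[\sum_iH_{ii}\int gp_i\,\mathrm d\omega+O\big(\|H\|^2\sup|g|\big)\Big]=s+o_P(\epsilon).$$

The conditional second moment of $g$ is

$$\int g^2p\,\mathrm d\omega+O\Big(\|H\|\int g^2\,\mathrm d\omega\Big)=J\ell+o_P(\ell).$$

Its conditional mean is $o_P(\sqrt\ell)$, by Euler's identity and (22). The summands of $\hat s/\epsilon$ are uniformly small by (23). The central limit theorem thus gives the convergence in distribution

$$\hat s/\epsilon\ \Rightarrow\ y+Z/\sqrt{J'},\qquad J'=(1-2\eta)J(\mu). \tag{28}$$

*The rough estimate.* We construct $\hat z_0\ge0$ such that $|\hat z_0-\sqrt s|\le A+A'$, where $A,A'\ge0$ and

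$$\mathbb E(A^4+sA^2)\le C\epsilon^2/D,\qquad\langle A'^2\rangle=o(\epsilon^{3/2}). \tag{29}$$

Here $C$ is independent of the state. We use the inequality

$$(\sqrt a-\sqrt b)^4+b(\sqrt a-\sqrt b)^2\le2(a-b)^2. \tag{30}$$

For $t\le d-2$ it shows that $\hat z_0=\tilde\lambda_d^{1/2}$ will do, with $A'=0$.

For $t=d-1$, put

$$q_0=\langle\tilde v|\operatorname{adj}\rho|\tilde v\rangle,\qquad q=\operatorname{tr}\operatorname{adj}\rho-q_0,\qquad m=\sum_{i<d}\prod_{j\ne i,d}\lambda_j.$$

Then $q_0\le m$ and $m\ge2^{-d}D$. With $\tilde v_i$ the components of $\tilde v$ in the eigenbasis of $\rho$,

$$q=sm+\sum_{i<d}|\tilde v_i|^2(\lambda_i-s)\prod_{j\ne i,d}\lambda_j.$$

It follows that $s\le q/m\le s'$.

Given the pilot, the probability of an outcome $w_u\in\mathcal A$ with $|\langle u|\tilde v\rangle|^2\in\mathrm dx$ is

$$d\,\big[(d-1)xq_0+(1-x)q\big](1-x)^{d-2}\,\mathrm dx.$$

Let $g_0=b_1[(x+\vartheta)^{-1}-b_2]$ for such outcomes, with $\vartheta=n^{-1/8}$, and let $g_0=0$ for the others. Choose $b_2$ so that the coefficient of $q_0$ in the mean of $g_0$ vanishes. This gives $0<b_2\le d$. Choose $b_1$ so that the coefficient of $q$ is one. This gives $b_1=O(1/\ln n)$.

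Thus $g_0$ has mean $q$ and second moment at most $C(m\ln n+q/\vartheta)/\ln^2n$. The positive part $\hat q$ of its mean over the second batch satisfies

$$\mathbb E\Big[\Big(\frac{\hat q-q}m\Big)^2\Big|\,\tilde\rho\Big]\le\frac{C\epsilon^2}D\Big(1+\frac q{m\vartheta}\Big). \tag{31}$$

Define $\hat z_0$ as in Section IV A. By (17) and (8),

$$|\hat z_0-\sqrt s|\le C\big|\sqrt{\hat q/m}-\sqrt{q/m}\big|+C\zeta.$$

Let $A$ be the first term when $q/m\le\vartheta$, and zero otherwise. Let $A'$ be the remainder. The first bound in (29) follows from (30), (31) and $s\le q/m$. When $q/m>\vartheta$, dividing (31) by $q/m$ bounds the mean square of the first term by $C/(nD\vartheta)$. By (5), $\langle A'^2\rangle=O(n^{-7/8})$. This proves (29).

*The combination.* Fix $L\ge1$. With $J'$ evaluated at $\tilde\mu$, put

$$\hat z_1=\sqrt\epsilon\,\min\big\{J'^{-1/4}\psi(J'^{1/2}\hat s/\epsilon),\ 2\sqrt L\big\}.$$

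Take $\hat z=\hat z_1$ if $\hat z_0^2\le L\epsilon$, and $\hat z=\hat z_0$ otherwise. Then

$$(\hat z-\sqrt s)^2\le(\hat z_1-\sqrt s)^2\,\mathbf 1\{s\le4L\epsilon\}+4(\hat z_0-\sqrt s)^2\,\mathbf 1\{\max(\hat z_0^2,s)>L\epsilon\}. \tag{32}$$

The only case to check is $\hat z_0^2\le L\epsilon<s/4$. There the left side is at most $s\le4(\hat z_0-\sqrt s)^2$.

By (4), (28) and bounded convergence, the average of the first term in (32) is at most

$$\epsilon^{3/2}\Big[\kappa\int J'^{-3/4}\,\mathrm d\nu+o(1)\Big].$$

For $s\ge L\epsilon/4$, the second term is at most $8A^2+8A'^2$. For $s<L\epsilon/4$, its indicator forces $(\hat z_0-\sqrt s)^2>L\epsilon/4$, so it is at most $CA^4/(L\epsilon)+CA'^2$. In both cases (29) bounds its mean by

$$\frac{C\epsilon}{D\max(s/\epsilon,L)}+C\,\mathbb EA'^2,$$

with $C$ independent of $L$. By (4) and (5), its average is at most $CL^{-1/2}\epsilon^{3/2}+o(\epsilon^{3/2})$.

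We apply (9) and let $n\to\infty$, then $L\to\infty$, then $\eta\to0$. The result matches (27). Optimizing over $\omega\in\Omega$ when $t\le d-2$ completes the proof of (b) and (c). For $t=1$, every measurement we have used is made in a uniformly random basis, which proves the last assertion of the Theorem. ∎

### D. Limited feedback

The Theorem also limits what a small amount of classical communication can do. Suppose a scheme uses feedback, but the sequence of POVMs it applies is always one of $K$ predetermined lists. We can run all $K$ lists in advance on $KN$ copies. When the scheme asks for its $k$th measurement, we read the outcome from a list that has this measurement in position $k$. Its error is therefore at least $E_t(KN)$.

Hence bounded $K$ leaves all the rates unchanged. An error $O(1/N)$ requires $K\ge c\ln N$ for local measurements on the equator, $K\ge cN^{1/3}/\ln N$ for $t=d-1$, and $K\ge cN^{1/3}$ for $t\le d-2$.

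## V. Conclusions

We have found the optimal asymptotic average fidelity of fixed local measurements in every dimension. On the equatorial plane, the $N^{-3/4}$ law of [1] is a consequence of restricting the measurement axes. The true optimum is $\ln N/(12N)$, so a gap with collective measurements does exist, but it is only logarithmic. For general qubits the optimum is $(4\kappa/\pi)(N\ln N)^{-3/4}$. From dimension three onwards, the rate conjectured in [1] is the correct one for fixed local schemes.

Joint measurements on up to $d-2$ copies leave this rate unchanged. Using $d-1$ copies gains a power of a logarithm, and using $d$ copies gives the collective rate. For $2\le t\le d-2$ our coefficient is an infimum over a single covariant POVM, which we have not evaluated in closed form. For $t\ge d$ we have determined only the order of the error. All limits are taken at fixed dimension.

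## Appendix A: Proof of Lemma 1

For a point $v$ of projective space, let $w_k(v)$ be the component of $w$ with exactly $k$ copies in the state $v$ and the others in $v^\perp$. We must study $a_k=\|w_k(v)\|^2$ for uniform $v$. The vectors $w_k(v)$ are smooth in $v$, with derivatives bounded independently of $w$.

The function $a_0$ is real analytic. Since $t<d$, every product vector lies in $(v^\perp)^{\otimes t}$ for some $v$. So if $a_0$ vanished identically, $w$ would be zero. Hence $a_0>0$ almost everywhere.

For $x\in v^\perp$, let $M_vx$ be the vector obtained from $w_1(v)$ by replacing its single factor $v$ by $x$. We claim that the complex linear map $M_v$ has rank at least two whenever $w_1(v)\ne0$.

Suppose not. Choose an orthonormal basis with $|1\rangle,\dots,|d-2\rangle$ in the kernel and $|d\rangle=v$, and expand $w_1(v)$ in words. If a word lacks a letter $i\le d-2$, replacing $d$ by $i$ gives a word that arises from no other. The equation $M_v|i\rangle=0$ then forces its coefficient to vanish. Every word that occurs must therefore contain $1,\dots,d-2$ and $d$. This is impossible for $t\le d-2$.

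For $t=d-1$, the words are permutations of these letters. The equation $M_v|i\rangle=0$ now says that exchanging the letters $i$ and $d$ reverses the sign of the coefficient. These exchanges generate all permutations, so $w_1(v)\in\mathcal A$. But the projection $w\mapsto w_1(v)$ commutes with permutations of the copies, and $w\perp\mathcal A$. Hence $w_1(v)=0$, a contradiction.

The admissible vectors $w_1(v)$ form a linear space. By compactness of its unit sphere and unitary invariance, the second singular value of $M_v$ is at least $c_0\|w_1(v)\|$, with $c_0>0$ depending only on $d$.

Fix $v$ with $b=\|w_1(v)\|>0$. Choose a subspace $S\subset v^\perp$ of complex dimension two on which $\|M_vx\|\ge c_0b|x|$. In the chart $x\mapsto[v+x]$, $x\in v^\perp$, define

$$\Phi(x)=(\mathbb I-|v\rangle\langle v|)^{\otimes t}\,w_0([v+x]).$$

We have $\|\Phi\|^2\le a_0$. The derivative of $\Phi$ at zero is $-M_v$, and its second derivatives are bounded. For a sufficiently small constant $c_1$, it follows that on the ball $|x|\le c_1b$ we have $a_1\le4b^2$ and

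$$\|\Phi(x)-\Phi(x')\|\ge\tfrac12c_0b\,|x-x'|\qquad\text{whenever }x-x'\in S.$$

Within this ball, the event $a_1^2\ge Ta_0$ implies $\|\Phi\|\le4b^2T^{-1/2}$. The event therefore meets each translate of $S$ in a set of diameter at most $CbT^{-1/2}$. Since $S$ has real dimension four, Fubini's theorem shows that the event occupies at most a fraction $CT^{-2}$ of the ball.

These are metric balls in projective space. By Vitali's covering lemma, $\{a_1>0\}$ is covered by countably many of them that become disjoint when their radii are divided by five. Their total volume is bounded by a constant, so the event has measure at most $CT^{-2}$ on $\{a_1>0\}$. On $\{a_1=0\}$ the event requires $a_0=0$, which has measure zero. ∎

## Appendix B: Proof of Lemma 2

For a given observation, the minimal weighted squared error is $m_2-m_1^2/m_0$, where $m_j$ is the $j$th moment of $\sqrt y$ under the unnormalized posterior. This minimum increases with the weight, and it converges when the three moments do. Monotone convergence gives $\kappa_Y\uparrow\kappa$.

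For the main assertion it suffices to consider subsequences along which $V_n\to V\in[0,\infty]$. The case $V=\infty$ is trivial, so let $V$ be finite. We may also assume that the integrand of $\Delta_n$ tends to zero for almost every $y$.

Fix such a $y>0$ and put $W_k=\sqrt{p_k^y/p_k^0}-1$. Then $\sum_k\mathbb E_0(W_k-yX_k/2)^2\to0$. Since the $X_k$ are uniformly small, under the law $y=0$ we have

$$\max_k|W_k|\to0,\qquad\sum_kW_k^2\to Vy^2/4$$

in probability. Moreover,

$$2\sum_k\mathbb E_0W_k=-\sum_k\Big\|\sqrt{p_k^y}-\sqrt{p_k^0}\Big\|_{L^2}^2\to-Vy^2/4.$$

The terms of this sum have the same sign and tend to zero uniformly. Hence $\sum_k(\mathbb E_0W_k)^2\to0$, and so $\sum_k(\mathbb E_0X_k)^2\to0$. By Lindeberg's theorem, $S_n=\sum_k(X_k-\mathbb E_0X_k)$ converges in law to $\sqrt V Z$. The likelihood ratio $L_n(y)=\prod_k(1+W_k)^2$ satisfies

$$\ln L_n(y)=2\sum_kW_k-\sum_kW_k^2+o_P(1)=yS_n-\tfrac12Vy^2+o_P(1).$$

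For any $\Lambda>0$,

$$R_n\ge\mathbb E_0\min_{0\le z\le\sqrt Y}\int_0^Y(z-\sqrt y)^2\min\{L_n(y),\Lambda\}\,\frac{\mathrm dy}{\sqrt y}.$$

By bounded convergence we may replace $L_n(y)$ by $\exp(yS_n-Vy^2/2)$, at a cost $o(1)$. The minimum is then a bounded continuous function of $S_n$. Letting $n\to\infty$ and then $\Lambda\to\infty$ shows that $\liminf R_n$ is at least the optimal error for the observation $\sqrt V\,y+Z$, with $0\le y\le Y$.

This observation can be simulated from $\sqrt{V+\beta}\,y+Z$ by rescaling and adding noise. Therefore

$$\liminf_nR_n\ge(V+\beta)^{-3/4}\kappa_{Y\sqrt{V+\beta}}\ge(V+\beta)^{-3/4}\kappa_{Y\sqrt\beta}.\qquad∎$$
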